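\documentclass[a4paper,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\def\a{\alpha}\def\b{\beta}\def\d{\delta}\def\e{\varepsilon}\def\g{\gamma}\def\l{\lambda}\def\s{\sigma}
\def\E{\mathbb E}\def\R{\mathbb R}\def\cE{\mathcal E}\def\cC{\mathcal C}\def\cG{\mathcal G}
\def\aRS{\alpha_{\rm RS}}
\newcommand{\meanv}[1]{\langle#1\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{Retrieval Capacity of Hopfield Networks with Arbitrary Light-Tailed Pattern Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider Restricted Boltzmann Machines with Boolean visible and Gaussian hidden units, that is, Hopfield networks. The pattern entries are i.i.d.\ copies of any centred variable $\xi$ with unit variance and an exponential moment. We determine exactly which laws allow a single pattern to be retrieved at high load, in the sense of a metastable state behind an extensive free energy barrier. The storage capacity is positive if and only if $a\mapsto\E|a\xi+\sqrt{1-a^2}\,g|$, with $g$ an independent standard Gaussian, fails to be non-increasing on $[0,1]$. Otherwise there is no such state at any positive load and any temperature. The capacity is at most $\pi/2$ times its zero temperature replica symmetric value, and no law in this class improves on Boolean patterns by more than $0.3\%$. We also find the exact asymptotics of the capacity of the softened patterns $\d\xi+\sqrt{1-\d^2}\,g$ as $\d\to0$. For Boolean $\xi$ it is $(0.01133\ldots+o(1))\,\d^8$, about $8\%$ above the replica symmetric prediction. Replica symmetry is never assumed. The main tool is the fact that the Parisi equation preserves Gaussian scale mixtures.
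\end{abstract}

\maketitle

\section{Introduction}

The network introduced by Hopfield \cite{Hop} stores random patterns through the Hebb rule. According to the replica computation of Amit, Gutfreund and Sompolinsky \cite{AGS}, it retrieves Boolean patterns up to a load of about $0.138$ patterns per neuron. The same Gibbs measure describes the visible layer of a Restricted Boltzmann Machine with Gaussian hidden units, whose weights play the role of the patterns. In machine learning these weights are real numbers, so one would like to know how much of the retrieval phase is due to the Boolean law.

Barra, Genovese, Sollich and Tantari \cite{BGST} studied this question in the replica symmetric (RS) approximation, along a family of laws joining the Boolean and the Gaussian one. They found that retrieval at high load survives along the whole family except at its Gaussian end, that the capacity falls quickly near that end, and that the Boolean end is the most efficient.

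Here we treat the question rigorously and for all pattern laws with an exponential moment, keeping Boolean visible and Gaussian hidden units. The difficulty is that the capacity is decided at low temperature, where replica symmetry breaking (RSB) is expected inside the retrieval state. We show that on a single neuron any RSB scheme acts as a Gaussian noise of random variance. This is enough to decide which laws can be retrieved.

\subsection{Hopfield networks and retrieval states}
Throughout, $P$ is the law of a variable $\xi$ such that
\begin{equation}\label{eq:P}
\E\xi=0,\qquad\E\xi^2=1,\qquad\E e^{c|\xi|}<\infty\ \text{ for some }c>0 .
\end{equation}
There are $N$ spins $\s_i=\pm1$ and $p=\lfloor\a N\rfloor$ patterns, $\a>0$, with i.i.d.\ entries $\xi_i^\mu\sim P$. (The load of \cite{BGST} is $\a/(1+\a)$ in this notation.) The Mattis magnetisations and the Gibbs measure are
\[
m_\mu=\frac1N\sum_{i}\xi_i^\mu\s_i,\qquad
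\cG(\s)\propto\exp\Big(\frac{\b N}2\sum_\mu m_\mu^2\Big)=\E_\tau\exp\Big(\sqrt{\frac\b N}\sum_{i,\mu}\xi_i^\mu\s_i\tau_\mu\Big),
\]
where the hidden units $\tau_\mu$ are standard Gaussian. As in \cite{AGS,BGST}, a retrieval state is a free energy well in which one pattern is condensed and the others are not. Let
\[
W(x,\eta)=\Big\{\s:\ m_1\ge x,\ \max_{\mu\ge2}|m_\mu|\le\eta\Big\},\qquad
\partial_cW=\Big\{\s\in W:\ m_1\le x+c\ \text{ or }\ \max_{\mu\ge2}|m_\mu|\ge\eta-c\Big\}.
\]

\begin{definition}
The network \emph{retrieves} at $(\a,\b)$ if for arbitrarily small $\eta>0$ there are $c>0$ and numbers $x_N\ge c$ such that, with probability tending to one, $W=W(x_N,\eta)$ is non-empty and
\[
\cG(\partial_cW)\le e^{-cN}\cG(W).
\]
The \emph{capacity} $\a_c(P)$ is the supremum of the loads at which the network retrieves for some $\b\in(0,\infty)$, and is zero if there are none.
\end{definition}

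A spin flip changes the magnetisations by $o(1)$. Hence, when the network retrieves, Glauber dynamics started from $\cG(\,\cdot\,|W)$ stays in $W$ for an exponentially long time. By symmetry the same holds for a fraction $1-o(1)$ of the patterns.

\subsection{RS capacity and main results}
We write $g,g_1,g_2$ for independent standard Gaussians, $\varphi$ for their density, and $M(x)=\E\sgn(x+g)=\operatorname{erf}(x/\sqrt2)$. Define
\begin{equation}\label{eq:S}
S(t)=\E[\xi M(t\xi)]-2t\,\E\varphi(t\xi),\qquad A(a)=\E\big|a\xi+\sqrt{1-a^2}\,g\big| .
\end{equation}
Gaussian integration by parts gives $A'(a)=S(t_a)$, where $t_a=a/\sqrt{1-a^2}$. At zero temperature the RS equations of \cite{AGS,BGST} reduce to $S(t)=t\sqrt\a$, so the RS capacity is
\[
\aRS(P)=\sup_{t>0}\frac{S(t)_+^2}{t^2}.
\]
For $t>0$ and $\rho,\rho'\in(0,1]$ let
\[
K_t(\rho,\rho')=\E\Big[\sgn\big(\rho(t\xi+g)+\sqrt{1-\rho^2}\,g_1\big)\,\sgn\big(\rho'(t\xi+g)+\sqrt{1-\rho'^2}\,g_2\big)\Big]>0,
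\]
and set
\begin{equation}\label{eq:apm}
\a_-(P)=\sup_{t>0}\frac{\big(\inf_{s\ge t}S(s)\big)_+^2}{t^2},\qquad
\a_+(P)=\sup_{t,\rho,\rho'}\frac{S(t\rho)_+\,S(t\rho')_+}{t^2K_t(\rho,\rho')} .
\end{equation}

\begin{theorem}\label{th:1}
Let $P$ satisfy \eqref{eq:P}. Then $\a_c(P)>0$ if and only if $S(t)>0$ for some $t>0$, that is, if and only if $A$ is not non-increasing on $[0,1]$. Moreover
\[
\a_-(P)\le\a_c(P)\le\a_+(P)\le\frac\pi2\,\aRS(P).
\]
In particular $\aRS\le\a_c\le\frac\pi2\aRS$ whenever $S$ is non-decreasing.
\end{theorem}

The criterion is easy to apply. If $\xi=Rg_1$ with $R$ independent of $g_1$, then
\[
S(t)=\sqrt{2/\pi}\;t\,\E\frac{R^2-1}{\sqrt{1+t^2R^2}}\le0
\]
by Chebyshev's association inequality. So Gaussian, Laplace, logistic and sparse Gaussian patterns are not retrieved at any positive load and any temperature. On the other hand $S(t)=\sqrt{2/\pi}\,(3-\E\xi^4)\,t^3/6+O(t^5)$, so every law with $\E\xi^4<3$ has positive capacity. The kurtosis alone does not decide the matter: if $P$ gives no mass to a neighbourhood of $0$, then $S(t)\to\E|\xi|>0$ as $t\to\infty$.

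Let $P_\d$ be the law of $\d\xi+\sqrt{1-\d^2}\,g$. The corresponding function is
\begin{equation}\label{eq:Ad}
A_\d(a)=A(\d a).
\end{equation}
For Boolean $\xi$ the $P_\d$ form the family of \cite{BGST}. In this case $S'(t)=2t^2\varphi(t)>0$, so $A$ and all the $A_\d$ are convex. Thus the zero temperature RS curve $\a_c(\d)$ of \cite{BGST} is a true lower bound for every $\d$.

\begin{theorem}\label{th:2}
Every law satisfying \eqref{eq:P} has $\a_c(P)\le0.1383$. Since $\a_c\ge\aRS>0.1379$ for Boolean patterns, no such law improves on them by more than $0.3\%$.
\end{theorem}

Near the Gaussian law we can compute the capacity exactly. Let $k\ge1$ be the least integer such that $\E\xi^{2k+2}\ne(2k+1)!!$. (If there is none, then $|\xi|$ is distributed as $|g|$, $A$ is constant, and all the $P_\d$ have zero capacity.) Put
\[
\g=(-1)^k\,\frac{\E\xi^{2k+2}-(2k+1)!!}{2^k\,k!\,(2k+1)},\qquad
\vartheta_*=\g^2\,\frac{(2k)^{2k}}{(2k+1)^{2k+1}}\,\max_{0<z\le1}\frac{z^{2k+1}}{\arcsin z}.
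\]

\begin{theorem}\label{th:3}
Let $P$ satisfy \eqref{eq:P}. If $\g<0$, then $\a_c(P_\d)=0$ for all small $\d$. If $\g>0$, then
\[
\lim_{\d\to0}\frac{\a_c(P_\d)}{\d^{4k+4}}=\vartheta_*,\qquad
\lim_{\d\to0}\frac{\a_c(P_\d)}{\aRS(P_\d)}=\frac\pi2\max_{0<z\le1}\frac{z^{2k+1}}{\arcsin z}>1 .
\]
For Boolean $\xi$ one has $k=1$ and $\g=1/3$, and the two limits are $0.01133\ldots$ and $1.081\ldots$.
\end{theorem}

So the RS approximation gives the right set of retrievable laws and the right critical exponent, but not the right constant. The proof shows that the upper bound $\a_+$ is asymptotically exact in this regime.

\subsection{Summary and further comments}
Rigorous work on the capacity has concentrated on Boolean patterns and on lower bounds. Local minima near the patterns exist at small load \cite{New}, and up to $\a=0.113$ by \cite{FST}. Stojnic \cite{Sto} analyses the zero temperature energy profile around a Boolean pattern by random duality. RSB corrections were computed in \cite{SK}, and the numerical solution of the Parisi formula in \cite{AF} gives $\a_c\approx0.138198$, in agreement with Theorem~\ref{th:2}. Genovese \cite{Gen} studies how reconstruction depends on the tail of the hidden prior.

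The equilibrium free energy was recently identified for Boolean and for Gaussian patterns by Ali, Boursier, Chen, Ho, Issa and Mourrat \cite{ABC}. A formula for the Gaussian case was also announced in \cite{CCM}, where rotation invariance is used to show that Gaussian patterns are not condensed at equilibrium. These results concern the global minimum of the free energy and two particular laws. We do not know of an earlier criterion for general laws, or of an exact evaluation of the capacity in a regime where RSB changes it at leading order. We use the formula of \cite{ABC} once, for Gaussian patterns, in the lower bound of Theorem~\ref{th:3}.

Section~\ref{s:cav} contains the tools. The main one is Lemma~\ref{l:pde}: the second derivative of the solution of the Parisi equation is completely monotone in $x^2$. For the initial condition this is the classical fact that the logistic law is a Gaussian scale mixture \cite{AM}. Finitely many sign conditions of this kind are known to be propagated by the equation, see \cite{P05,Lop} and the concavity in the squared field proved in \cite{ABC}. We propagate all of them.

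The self-consistency equations are obtained from Panchenko's ultrametricity and synchronisation theorems \cite{P13,P15}, in the spirit of the critical point representation of \cite{CM}. The uncondensed patterns are replaced by Gaussian ones by an interpolation as in \cite{CH}. A replacement under cutoffs is also a step of \cite{ABC}; we need a version with no error at fixed cutoff, which also produces a barrier.

Section~\ref{s:up} proves the upper bounds and Theorem~\ref{th:2}. Section~\ref{s:low} proves the lower bounds and completes Theorem~\ref{th:1}. Section~\ref{s:gauss} proves Theorem~\ref{th:3}. The integral $\int\sqrt{\Gamma'}$ and the trial order parameter used there are those of a spherical spin glass with full RSB \cite{CS}. Two technical proofs are given in the appendices.

\section{The cavity field}\label{s:cav}

\subsection{Gaussian scale mixtures}
Let $\cC$ be the class of functions
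\[
f(x)=\int M(x/\sqrt v)\,\nu(dv),\qquad\nu\text{ a probability measure on }(0,\infty).
\]
Thus $f\in\cC$ is the response of a zero temperature neuron subject to a Gaussian noise of random variance. We often use that the heat semigroup preserves the cone of odd functions which are non-negative on $[0,\infty)$.

\begin{lemma}\label{l:pde}
Let $\zeta:[0,T]\to[0,1]$ be a step function and let $\Psi$ solve
\begin{equation}\label{eq:pde}
\partial_s\Psi=\tfrac12\partial_x^2\Psi+\tfrac12\zeta(s)(\partial_x\Psi)^2,\qquad\Psi(0,x)=\ln\cosh x .
\end{equation}
Put $f=\partial_x\Psi(T,\cdot)$ and $f_0(x)=\E\tanh(x+\sqrt Tg)$. Then $f\in\cC$, $f\ge f_0$ on $[0,\infty)$, and
\[
\int_0^\infty(f-f_0)\,dx\le\frac12\int_0^T\zeta(s)\,ds .
\]
\end{lemma}

\begin{proof}
It is standard that $\Psi$ is even and convex in $x$, that $|\partial_x\Psi|\le1$, and that all higher $x$-derivatives are bounded \cite{AC}. Write $F=\partial_x\Psi$ and $u=\partial_x^2\Psi$. Duhamel's formula gives
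\begin{equation}\label{eq:duh}
\Psi(T,x)=\E\ln\cosh(x+\sqrt Tg)+\frac12\int_0^T\zeta(s)\,\E F(s,x+\sqrt{T-s}\,g)^2\,ds .
\end{equation}
The last term lies between $0$ and $\frac12\int\zeta$. Its derivative is $f-f_0$, and it is non-negative on $[0,\infty)$ because $Fu$ is odd and non-negative there. This proves the two inequalities. In particular $f(\infty)=1$.

Now use the variable $z=x^2/2$, and put $H=xF$. Differentiating \eqref{eq:pde} twice in $x$,
\begin{equation}\label{eq:uz}
\partial_su=z\,\partial_z^2u+\tfrac12\partial_zu+\zeta\,(H\,\partial_zu+u^2).
\end{equation}
Let $u_j=(-\partial_z)^ju=(-x^{-1}\partial_x)^ju$. These functions are smooth and even in $x$, with bounded derivatives. We show by induction that they are non-negative. This holds for $u_0$ by convexity. It holds at $s=0$ for all $j$, since
\[
\cosh^{-2}x=\prod_{l\ge1}\Big(1+\frac{4x^2}{(2l-1)^2\pi^2}\Big)^{-2}
\]
is a product of completely monotone functions of $z$.

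We have $\partial_zH=u+F/x=u(x)+\int_0^1u(\theta x)\,d\theta$. Therefore
\[
h_i:=(-\partial_z)^i\partial_zH=u_i(x)+\int_0^1\theta^{2i}u_i(\theta x)\,d\theta
\]
is non-negative as soon as $u_i$ is. Apply $(-\partial_z)^j$ to \eqref{eq:uz}, with $j\ge1$, and return to the variable $x$:
\begin{align*}
\partial_su_j={}&\frac12\Big(\partial_x^2+\frac{2j}x\partial_x\Big)u_j+\zeta F\,\partial_xu_j+\zeta\,(jh_0+2u_0)\,u_j\\
&+\zeta\sum_{i=2}^j\binom ji h_{i-1}u_{j-i+1}+\zeta\sum_{i=1}^{j-1}\binom ji u_iu_{j-i}.
\end{align*}
The second line involves only $u_0,\dots,u_{j-1}$, and is non-negative by the induction hypothesis. The first line is a linear parabolic operator with bounded coefficients acting on radial functions on $\R^{2j+1}$. The maximum principle for bounded solutions, applied on each interval where $\zeta$ is constant, gives $u_j\ge0$.

By Bernstein's theorem $u(T,x)=\int e^{-wx^2/2}\mu(dw)$ for a positive measure $\mu$ on $[0,\infty)$. Since $\int u(T,x)\,dx=2$, the function $u(T,\cdot)/2$ is a mixture of centred Gaussian densities. Hence $f\in\cC$.
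\end{proof}

\subsection{The uncondensed patterns}
From now on $m=m_1$, $n=p-1$, and $G$ is an $N\times n$ matrix of independent standard Gaussians. For an interval $I$ let
\[
Z^G(I)=\sum_{\s:\,m\in I}\exp\Big(\frac{\b N}2m^2+\frac\b{2N}|G^{\mathsf T}\s|^2\Big).
\]
Let $Z(I,\eta)$ be the sum of $\exp(\frac{\b N}2\sum_\mu m_\mu^2)$ over the $\s$ with $m\in I$ and $\max_{\mu\ge2}|m_\mu|\le\eta$. Let $Z^\partial(I,\eta)$ be the part of this sum with $\max_{\mu\ge2}|m_\mu|\ge\eta/2$. The first pattern is the same in all three quantities.

\begin{lemma}\label{l:univ}
There are $\eta_0,\kappa>0$, depending only on $\a,\b,P$, with the following property. For $\eta\in(0,\eta_0]$, $\e>0$ and any deterministic intervals $I_N$, with probability tending to one,
\[
e^{-\e N}Z^G(I_N)\le Z(I_N,\eta)\le e^{\e N}Z^G(I_N),\qquad Z^\partial(I_N,\eta)\le e^{-(\kappa\eta^2-\e)N}Z^G(I_N).
\]
\end{lemma}

The proof is in Appendix~\ref{app:univ}. By the lemma, only the barrier in the direction of $m$ has to be studied, and this can be done with a Gaussian background.

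\subsection{Equations for the order parameters}
Fix $U\in C^2(\R)$ with $U'$ and $U''$ bounded. We freeze the norm of the uncondensed hidden units and define
\[
\Pi_N(h,b)=\frac1N\,\E\ln\sum_\s\int\exp\big(NU(m)+Nhm+b\,\s\cdot Gy\big)\,dy,
\]
where $dy$ is the uniform probability on the unit sphere of $\R^n$. These functions are convex and uniformly Lipschitz. So every subsequence has a further subsequence along which they converge locally uniformly. Let $\Pi$ be any such limit.

\begin{proposition}\label{p:cav}
Suppose that $b>0$ and that both partial derivatives of $\Pi$ exist at $(h,b)$. Put $\bar m=\partial_h\Pi$ and $\l=h+U'(\bar m)$. Then there are $f\in\cC$, $r_0\in[0,1]$ and $D\in[0,\sqrt\a]$ such that, with
\[
X=\l\xi+b\sqrt{r_0}\,g,\qquad\chi=\E f'(X),\qquad\Lambda=D+\a/b,
\]
we have
\begin{gather}
\bar m=\E[\xi f(X)],\qquad\partial_b\Pi=b\chi+D,\label{eq:c1}\\
r_0\Lambda^2\ge\a\,\E f(X)^2 .\label{eq:c2}
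\end{gather}
Moreover, with $f_0(x)=\E\tanh(x+b\sqrt{1-r_0}\,g)$,
\begin{equation}\label{eq:c3}
f\ge f_0\ \text{ on }[0,\infty),\qquad\int_0^\infty(f-f_0)\,dx\le\frac{\a b}{2\Lambda}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:cav}. The number $r_0$ is the smallest overlap of the hidden units. In the RS ansatz $f$ would be $\tanh$. All the effects of RSB are contained in the replacement of $\tanh$ by another element of $\cC$.

We record three consequences, the last two for $\l>0$. Let $\nu$ be the mixing measure of $f$, and let $\bar\nu$ be its translate by $b^2r_0$. Then
\begin{equation}\label{eq:fbar}
\bar f(x):=\E f(x+b\sqrt{r_0}\,g)=\int M(x/\sqrt v)\,\bar\nu(dv)\ge\E\tanh(x+bg)\qquad(x\ge0).
\end{equation}
Since $\bar m=\E[\xi\bar f(\l\xi)]$ and $\chi=\E\bar f'(\l\xi)$, the definition of $S$ gives
\begin{equation}\label{eq:key}
\bar m-\l\chi=\int S(\l/\sqrt v)\,\bar\nu(dv).
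\end{equation}
Finally, for every $\e>0$, uniformly in all other parameters,
\begin{equation}\label{eq:tail}
\bar\nu\big([(1+\e)b^2,\infty)\big)\to0\qquad\text{as }b\to\infty .
\end{equation}
Indeed, by \eqref{eq:fbar} at $x=Lb$, this mass is at most
\[
\frac{1-\E\tanh(b(L+g))}{1-M(L/\sqrt{1+\e})},
\]
which tends to zero if we let first $b\to\infty$ and then $L\to\infty$.

\section{Transition to retrieval I: upper bounds}\label{s:up}

\subsection{Retrieval implies $\a<\a_+$}
Suppose that the network retrieves at $(\a,\b)$. Take $\eta\le\eta_0$ and $c,x_N$ as in the definition; we may assume $c\le1/2$. With probability tending to one, $\max_\s|m|\le1+o(1)$. So along a subsequence $x_N\to x\in[c,1]$. By Lemma~\ref{l:univ}, with probability tending to one,
\begin{equation}\label{eq:well}
Z^G([x_N,x_N+c])\le e^{-cN/2}Z^G([x_N,\infty)),\qquad Z^G([x_N,\infty))\ge1,\qquad Z^G(\R)\le e^{CN}.
\end{equation}

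We first turn this metastable state into an equilibrium state. Let $\omega:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,x+c/4]$ and to $0$ on $[x+c/2,\infty)$. Take
\[
U(m)=\b m^2/2-(C+2)\,\omega(m)\qquad\text{for }|m|\le2,
\]
extended with bounded first and second derivatives. For $h\in(-c/8,0)$ consider the Gibbs measure with weights
\begin{equation}\label{eq:tilt}
\exp\Big(NU(m)+Nhm+\frac\b{2N}|G^{\mathsf T}\s|^2\Big).
\end{equation}
By \eqref{eq:well} it gives exponentially small mass to $\{m\le x_N+c\}$, with probability tending to one.

Introduce the hidden units in polar coordinates, $\tau=|\tau|y$. The variable $b=\sqrt{\b/N}\,|\tau|$ has density proportional to $b^{n-1}e^{-Nb^2/2\b}$. Pass to a subsequence along which $\Pi_N\to\Pi$. The random pressures concentrate, are convex in $b$, and grow at most linearly in $b$. So by Laplace's method the limiting pressure of \eqref{eq:tilt} is, up to an additive constant,
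\[
Q(h)=\max_{b>0}\Big\{\Pi(h,b)+\a\ln b-\frac{b^2}{2\b}\Big\}.
\]
The function $Q$ is convex. Choose $h\in(-c/8,0)$ at which it is differentiable, and let $b$ be a maximiser. Under \eqref{eq:tilt} the magnetisation concentrates at $Q'(h)$, so $x+c\le Q'(h)\le1$.

A convex function which touches a differentiable function from below is differentiable at the contact point. Applying this in each variable, we find
\[
\bar m=\partial_h\Pi(h,b)=Q'(h),\qquad\partial_b\Pi(h,b)=\frac b\b-\frac\a b .
\]
Thus Proposition~\ref{p:cav} applies, with $\l=\b\bar m+h<\b\bar m$. Since $\bar m=\E[\xi\bar f(\l\xi)]$ is positive, $\l>0$. Also $\E f(X)^2\ge\bar m^2>0$, so $r_0>0$ by \eqref{eq:c2}.

The second equation in \eqref{eq:c1} now reads $1/\b=\chi+\Lambda/b$. With $t=\l/(b\sqrt{r_0})$, inequality \eqref{eq:c2} yields
\begin{equation}\label{eq:need}
\bar m-\l\chi>\l\Big(\frac1\b-\chi\Big)=\frac{\l\Lambda}b\ge t\sqrt{\a\,\E f(X)^2}.
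\end{equation}
Let $\tilde\nu$ be the law of $\rho=(1+v/(b^2r_0))^{-1/2}$ under $\nu$. By \eqref{eq:key} and the definition of $K_t$,
\[
\bar m-\l\chi=\int S(t\rho)\,\tilde\nu(d\rho),\qquad\E f(X)^2=\iint K_t(\rho,\rho')\,\tilde\nu(d\rho)\,\tilde\nu(d\rho').
\]
Therefore $(\bar m-\l\chi)_+^2\le\a_+t^2\,\E f(X)^2$. Comparing with \eqref{eq:need} gives $\a<\a_+$. Hence $\a_c\le\a_+$.

\subsection{Comparison with the RS capacity}
Write $\rho\rho'=\cos\theta$ with $\theta\in[0,\pi/2)$, and let $s=t\min(\rho,\rho')$. We claim that
\begin{equation}\label{eq:K}
K_t(\rho,\rho')\ge1-\frac{2\theta}\pi\,\E e^{-s^2\xi^2/2}\ge\Gamma(\rho\rho'),\qquad\text{where }\Gamma(z):=\frac2\pi\arcsin z .
\end{equation}
The case $\theta=0$ is trivial. Otherwise fix $\xi\neq0$ and put $x=t\rho|\xi|$, $x'=t\rho'|\xi|$. By Owen's formula for the bivariate normal law \cite{Owen}, the two signs in $K_t$ differ with probability
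\[
\frac1\pi\int_0^{\theta_1}e^{-x^2/(2\cos^2\psi)}d\psi+\frac1\pi\int_0^{\theta_2}e^{-x'^2/(2\cos^2\psi)}d\psi,\qquad
\tan\theta_1=\frac{x'-x\cos\theta}{x\sin\theta},\quad\tan\theta_2=\frac{x-x'\cos\theta}{x'\sin\theta}.
\]
Both angles are non-negative, since $\rho'-\rho\cos\theta=\rho'(1-\rho^2)$ and symmetrically. They do not depend on $\xi$, and letting $\xi\to0$ shows that $\theta_1+\theta_2=\theta$. So the probability is at most $(\theta/\pi)e^{-s^2\xi^2/2}$, which proves \eqref{eq:K}.

Now $S(t\rho)_+S(t\rho')_+\le\aRS\,t^2\rho\rho'$ and $\Gamma(z)\ge2z/\pi$. Hence $\a_+\le\frac\pi2\aRS$. In particular $\a_c=0$ if $S\le0$.

\subsection{A bound for all pattern laws}
We prove that $\a_+(P)\le\bar\a:=0.1383$. Let $\phi(s)=M(s)/s-2\varphi(s)$ be the value of $S(s)/s$ for Boolean patterns. The function $s^2\phi'(s)$ vanishes at $0$, tends to $-1$ at infinity, and has derivative $2s^2(2-s^2)\varphi(s)$. So $\phi$ increases up to a single maximum and then decreases. The maximum is at $s=2.137\ldots$, and its value $\phi_*$ lies in $(0.37135,0.37137)$. In particular $\aRS=\phi_*^2>0.1379$ for Boolean patterns.

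The function $z\mapsto\sqrt z\,M(s\sqrt z)$ is concave. So for any $P$, by Jensen's inequality,
\[
\frac{S(s)}s\le\frac{M(s)}s-\sqrt{\frac2\pi}\,w\le\phi(s),\qquad w:=\E e^{-s^2\xi^2/2}\in[e^{-s^2/2},1].
\]
In view of \eqref{eq:K}, it suffices to show that for $s>0$, $\theta\in[0,\pi/2]$ and $w$ in this interval,
\[
\frac{\phi_*}{\bar\a}\Big(\frac{M(s)}s-\sqrt{\frac2\pi}\,w\Big)\cos\theta+\frac2\pi\,w\,\theta\le1 .
\]
The left side is affine in $w$. At $w=1$ the inequality holds because $M(s)/s\le\sqrt{2/\pi}$. At $w=e^{-s^2/2}$ it becomes
\[
y\cos\theta+z\theta\le1,\qquad y=\frac{\phi_*\phi(s)}{\bar\a},\quad z=\frac2\pi e^{-s^2/2}.
\]
For $s\le1.1$ both $y$ and $z$ are at most $2/\pi$, and $\cos\theta+\theta\le\pi/2$. For larger $s$ we use that, if $z\le0.45\,y$,
\[
\max_\theta\,(y\cos\theta+z\theta)=\sqrt{y^2-z^2}+z\arcsin(z/y)\le y+0.51\,z^2/y .
\]
On each interval below, $z$ is bounded by its value at the left end. Likewise $y$ is bounded by its value at the right end, or by $\phi_*^2/\bar\a$ on the last interval. The last row is computed from the two bounds above it.
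\[
\begin{array}{c|cccccc}
s&[1.1,1.5]&[1.5,1.8]&[1.8,2]&[2,2.07]&[2.07,2.1]&[2.1,\infty)\\\hline
y\le&0.856&0.961&0.9916&0.9959&0.9969&0.9973\\
z\le&0.348&0.207&0.1260&0.0862&0.0748&0.0702\\
y\cos\theta+z\theta\le&0.929&0.984&0.9998&0.9998&0.9998&0.9999
\end{array}
\]
This proves the upper bound of Theorem~\ref{th:2}. The lower bound for Boolean patterns is a case of Theorem~\ref{th:1}.

\section{Transition to retrieval II: lower bounds}\label{s:low}

\subsection{Zero temperature profile}
For $a\in[0,1]$ define
\[
\cE_N(a)=\E\max_\s\Big\{a\,m+\sqrt{1-a^2}\,\frac{|G^{\mathsf T}\s|}N\Big\}.
\]
This is the ground state when the direction of the hidden vector has component $a$ along the first pattern. By the Efron--Stein inequality the maximum has variance $O(1/N)$. Moreover
\begin{equation}\label{eq:SF}
A(a)\le\cE_N(a)\le A(a)+\sqrt\a .
\end{equation}
To see this, write $|G^{\mathsf T}\s|=\max_y\s\cdot Gy$. The lower bound follows by fixing $y$. The upper bound is the Sudakov--Fernique comparison of $\s\cdot Gy$ with $\s\cdot\mathbf g+\sqrt N\,\mathbf g'\cdot y$, for independent standard Gaussian vectors $\mathbf g,\mathbf g'$.

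\begin{lemma}\label{l:well}
If $\liminf_N[\cE_N(a_1)-\cE_N(a_0)]>0$ for some $0<a_0<a_1<1$, then the network retrieves at load $\a$ for all large $\b$.
\end{lemma}

\begin{proof}
Put $b_i=\sqrt{1-a_i^2}$ and $w=|G^{\mathsf T}\s|/N$. Let $E=E_N$ be the midpoint of $\cE_N(a_0)$ and $\cE_N(a_1)$, and let $x_N=a_0E$. By \eqref{eq:SF}, $E$ is bounded away from $0$ and $\infty$. There is $\e>0$ such that, with probability tending to one, every $\s$ satisfies $a_0m+b_0w\le E-\e$ and some $\s^*$ satisfies $a_1m^*+b_1w^*\ge E$.

Then $(m^*)^2+(w^*)^2\ge E^2$. Eliminating $w^*$ from the two inequalities,
\[
(a_1b_0-a_0b_1)\,m^*\ge(b_0-b_1)E\ge(a_1b_0-a_0b_1)\,a_0E,
\]
where the last step is equivalent to $a_0a_1+b_0b_1\le1$. So $m^*\ge x_N$, and $Z^G([x_N,\infty))\ge e^{\b NE^2/2}$.

If instead $m\in[x_N,x_N+c]$, then $b_0w\le b_0^2E-\e$. For $c$ small this gives $m^2+w^2\le E^2-c$. Hence
\[
Z^G([x_N,x_N+c])\le2^Ne^{-\b cN/2}\,Z^G([x_N,\infty)).
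\]
Take $\b$ so large that the prefactor is at most $e^{-N}$. By Lemma~\ref{l:univ}, for every $\eta\le\eta_0$ both parts of the boundary of $W(x_N,\eta)$ then have exponentially small relative mass.
\end{proof}

If $S(t)>0$ for some $t$, then $A(a_1)>A(a_0)$ for some $0<a_0<a_1<1$. By \eqref{eq:SF} and Lemma~\ref{l:well}, the network retrieves at low temperature whenever $\sqrt\a<A(a_1)-A(a_0)$. Together with Section~\ref{s:up}, this proves the criterion of Theorem~\ref{th:1}.

\subsection{Slope of the profile}
Take $U=0$. Consider any subsequence along which $\Pi_N\to\Pi$ and $\cE_N\to\cE$. None of the bounds below depends on the subsequence, so they hold for the lower limit in Lemma~\ref{l:well}. For $B\ge2$ put
\[
\cE^B(a)=B^{-1}\,\Pi\big(Ba,\,B\sqrt{1-a^2}\big).
\]
Then $|\cE^B-\cE|\le C\ln B/B$. For the upper bound one counts the $2^N$ configurations. For the lower bound one integrates only over the cap $y\cdot y^*\ge1-1/B$ around a maximiser $y^*$.

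A convex function is differentiable almost everywhere. So for almost every $B$, Proposition~\ref{p:cav} applies at almost every $a$, with $\l=Ba$ and $b=B\sqrt{1-a^2}$. We only use such $B$. Since $\l=t_ab$, equations \eqref{eq:c1} and \eqref{eq:key} give
\begin{equation}\label{eq:slope}
\frac{d\cE^B}{da}=\bar m-t_a\,\partial_b\Pi=\int S(\l/\sqrt v)\,\bar\nu(dv)-t_aD .
\end{equation}
The function $\cE^B$ is absolutely continuous on $[0,1]$, so this identity can be integrated.

Let $\a<\a_-$. Choose $t>0$, $\e>0$ and $a_0<a_1<1$ such that
\[
t<t_{a_0},\qquad\inf_{s\ge t}S(s)\ge t_{a_1}\sqrt\a+2\e .
\]
Then $S$ is bounded below on $[0,\infty)$. By \eqref{eq:tail}, the $\bar\nu$-probability that $\l/\sqrt v\ge t$ tends to one as $B\to\infty$, uniformly for $a\in[a_0,a_1]$. As $D\le\sqrt\a$, the slope \eqref{eq:slope} is at least $\e$ on this interval for large $B$. Hence $\cE(a_1)-\cE(a_0)\ge\e(a_1-a_0)$, and Lemma~\ref{l:well} gives $\a_c\ge\a_-$. The proof of Theorems~\ref{th:1} and~\ref{th:2} is complete.

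\section{The Gaussian limit}\label{s:gauss}

Taylor expansion in \eqref{eq:S} gives $S(t)=\sqrt{2/\pi}\,\g\,t^{2k+1}+O(t^{2k+3})$. Let $S_\d$ be the function $S$ of the law $P_\d$. By \eqref{eq:Ad}, uniformly for $a\in(0,1)$,
\begin{equation}\label{eq:Sd}
S_\d(t_a)=A_\d'(a)=\sqrt{2/\pi}\;\g\,\d^{2k+2}a^{2k+1}\big(1+O(\d^2)\big).
\end{equation}
If $\g<0$, then $S_\d<0$ for small $\d$ and Theorem~\ref{th:1} gives $\a_c(P_\d)=0$. From now on $\g>0$. Since $\max_aa^{4k}(1-a^2)=(2k)^{2k}/(2k+1)^{2k+1}$, we get from \eqref{eq:Sd}
\[
\aRS(P_\d)=(1+o(1))\,\frac2\pi\,\g^2\,\frac{(2k)^{2k}}{(2k+1)^{2k+1}}\,\d^{4k+4}.
\]
So the second limit in Theorem~\ref{th:3} follows from the first. It exceeds $1$ because $\arcsin$ has infinite slope at $1$.

\subsection{Upper bound}
In \eqref{eq:apm} write $t=t_a$, $v=(\rho^{-2}-1)(1-a^2)$ and $\omega=(1+v)^{-1/2}$, and define $v',\omega'$ likewise. Then $t\rho=t_{a\omega}$. For the law $P_\d$, the two signs in $K_t$ are jointly distributed as those of
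\[
a\d\xi+\sqrt{1-a^2\d^2}\,g+\sqrt v\,g_1\qquad\text{and}\qquad a\d\xi+\sqrt{1-a^2\d^2}\,g+\sqrt{v'}\,g_2 .
\]
The Gaussian parts have correlation at least $(1-\d^2)\omega\omega'$. So \eqref{eq:K}, applied to the law $P$, gives
\[
K_t\ge\Gamma\big((1-\d^2)\omega\omega'\big)\ge(1-o(1))\,\Gamma(\omega\omega')
\]
uniformly. With \eqref{eq:Sd} we conclude that
\[
\a_c(P_\d)\le\a_+(P_\d)\le(1+o(1))\,\g^2\d^{4k+4}\sup_{a,\omega,\omega'}a^{4k}(1-a^2)\frac{(\omega\omega')^{2k+1}}{\arcsin(\omega\omega')}=(\vartheta_*+o(1))\,\d^{4k+4}.
\]

\subsection{The profile at small load}
Fix $\vartheta>0$ and take $\a=\vartheta\,\d^{4k+4}$, with pattern law $P_\d$. Define
\[
j(a)=a\inf_{a^2<z\le1}\Big(\frac{\Gamma(z)}{z-a^2}\Big)^{1/2}.
\]
This function is continuous on $(0,1)$, and $j(a)\le t_a$, so it is integrable. We shall prove that, as $\d\to0$,
\begin{equation}\label{eq:profile}
\cE(a)=A_\d(a)+\sqrt\a\int_a^1j+o(\sqrt\a).
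\end{equation}
The proof has two steps. First we bound the slope from above. Then we show that the values at $a=0$ and $a=1$ force equality.

\begin{lemma}\label{l:slope}
For $0\le a<a'\le1$, as $\d\to0$,
\[
\cE(a')-\cE(a)\le A_\d(a')-A_\d(a)-\sqrt\a\int_a^{a'}j+o(\sqrt\a).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:Sd}, the functions $S_\d/\sqrt\a$ converge uniformly on $[0,\infty]$ to a continuous function. In particular the slope \eqref{eq:slope} is always at most $C\sqrt\a$. So it suffices to show that
\[
\frac{d\cE^B}{da}\le A_\d'(a)-\sqrt\a\,j(a)+o(\sqrt\a)
\]
along any sequence with $\d\to0$, $B\to\infty$ and $a$ converging in $(0,1)$. We may assume that $r_0$ converges too, to a limit $r$.

By \eqref{eq:fbar}, $\bar m$ is bounded away from zero along the sequence. By \eqref{eq:c2}, $\Lambda\ge\sqrt\a\,\bar m$. Then \eqref{eq:c3} gives
\[
\int_0^\infty|f(bx)-f_0(bx)|\,dx\le\frac\a{2\Lambda}\to0 .
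\]
Since $f$ is monotone, $f(bx)\to\E\sgn(x+\sqrt{1-r}\,g)$ for every $x\ne0$. This has two consequences.

First, $\bar f(bx)\to M(x)$. A Gaussian scale mixture determines its mixing measure, so the law of $v/b^2$ under $\bar\nu$ converges to the point mass at $1$. The integral in \eqref{eq:slope} is therefore $S_\d(t_a)+o(\sqrt\a)$.

Second, $X/b$ is asymptotically a centred Gaussian of variance $t_a^2+r$. So $\E f(X)^2=\Gamma(z)+o(1)$, with $z=a^2+(1-a^2)r$. As $\Lambda\le(1+o(1))\sqrt\a$, inequality \eqref{eq:c2} shows that $r>0$, and then that
\[
t_aD=t_a\Lambda-o(\sqrt\a)\ge\sqrt\a\,a\Big(\frac{\Gamma(z)}{z-a^2}\Big)^{1/2}-o(\sqrt\a)\ge\sqrt\a\,j(a)-o(\sqrt\a).\qedhere
\]
\end{proof}

At $a=1$ we have $\cE(1)=A_\d(1)$. The value at $a=0$ does not depend on the pattern law.

\begin{lemma}\label{l:zero}
As $\a\to0$, $\ \limsup_N\cE_N(0)\le\sqrt{2/\pi}+\sqrt\a\int_0^1j+o(\sqrt\a)$.
\end{lemma}

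\begin{proof}
The function $\Gamma$ is strictly convex, with $\Gamma(0)=0$ and $\Gamma'(1)=\infty$. So the infimum defining $j(a)$ is attained where $a^2=z-\Gamma(z)/\Gamma'(z)$, and it equals $\sqrt{\Gamma'(z)}$. Changing variable and integrating by parts,
\begin{equation}\label{eq:intj}
\int_0^1j(a)\,da=\frac12\int_0^1\frac{\Gamma\,\Gamma''}{(\Gamma')^{3/2}}\,dz=\int_0^1\sqrt{\Gamma'(z)}\,dz .
\end{equation}

We use the following case of \cite[Theorem 1.3]{ABC}:
\begin{equation}\label{eq:ABC}
\lim_{N\to\infty}\frac1N\E\ln\Big(2^{-N}\sum_\s e^{\frac\b{2N}|G^{\mathsf T}\s|^2}\Big)
=\sup_{b>0}\Big\{\frac\a2\ln\frac{b^2}{\a\b}+\frac\a2-\frac{b^2}{2\b}+\inf_\zeta\mathcal P_b(\zeta)\Big\}.
\end{equation}
Here $\zeta$ runs over the distribution functions of probability measures with compact support in $[0,1)$, and
\[
\mathcal P_b(\zeta)=\Phi(0,0)+\frac\a2\int_0^1\Big(\frac1{\Delta(s)}-\frac1{1-s}\Big)ds,\qquad\Delta(s)=\int_s^1\zeta ,
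\]
where $-\partial_s\Phi=\frac{b^2}2\big(\partial_x^2\Phi+\zeta(s)(\partial_x\Phi)^2\big)$ and $\Phi(1,\cdot)=\ln\cosh$.

Let $\ell:[0,1]\to(0,\infty)$ be smooth, concave and non-increasing. For large $b$ choose
\[
\Delta(s)=\min\{\sqrt\a\,\ell(s)/b,\ 1-s\},\qquad\zeta=-\Delta',
\]
which is admissible. The second term of $\mathcal P_b$ is at most $\frac12b\sqrt\a\int\ell^{-1}$.

For the first term we use \eqref{eq:duh} and the two inequalities of Lemma~\ref{l:pde}, which extend to general $\zeta$ by continuity. They give
\[
\Phi(0,0)\le b\sqrt{2/\pi}+\frac{b^2}2\int_0^1\zeta(s)\,\E\,\partial_x\Phi(s,b\sqrt s\,g)^2\,ds,\qquad\partial_x\Phi(s,\cdot)=f_0+w,
\]
where $f_0(x)=\E\tanh(x+b\sqrt{1-s}\,g)$ and $\int_\R|w|\le b^2\Delta(0)\le b\sqrt\a\,\ell(0)$. Now $|f_0(x)|\le|M(x/(b\sqrt{1-s}))|$ and $(\partial_x\Phi)^2\le f_0^2+2|w|$. So
\[
\E\,\partial_x\Phi(s,b\sqrt s\,g)^2\le\Gamma(s)+\frac{2\sqrt\a\,\ell(0)}{\sqrt{2\pi s}} .
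\]
Also $\int\zeta\,\Gamma=\int\Delta\,\Gamma'\le(\sqrt\a/b)\int\ell\,\Gamma'$, and $\int\zeta(s)s^{-1/2}ds\le C_\ell\sqrt\a/b$. Altogether, for large $b$,
\[
\inf_\zeta\mathcal P_b\le bE_\ell,\qquad E_\ell=\sqrt{\frac2\pi}+\frac{\sqrt\a}2\int_0^1\Big(\ell\,\Gamma'+\frac1\ell\Big)+C_\ell\,\a .
\]
For bounded $b$, the choice $\zeta\equiv1$ gives the bound $b^2/2$. So the right side of \eqref{eq:ABC} is at most $\b E_\ell^2/2+O(\ln\b)$ as $\b\to\infty$. The left side is at least $\frac\b2\limsup_N\cE_N(0)^2-\ln2$. Thus $\limsup_N\cE_N(0)\le E_\ell$.

Finally, $\Gamma'(s)^{-1/2}=\sqrt{\pi/2}\,(1-s^2)^{1/4}$ is concave and decreasing. We may take $\ell(s)=\Gamma'((1-\e)s)^{-1/2}$, and let first $\a\to0$ and then $\e\to0$. The claim follows from \eqref{eq:intj}.
\end{proof}

Lemma~\ref{l:slope} on $[a,1]$ gives the lower bound in \eqref{eq:profile}. The same lemma on $[0,a]$, with Lemma~\ref{l:zero} and $A_\d(0)=\sqrt{2/\pi}$, gives the upper bound.

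\subsection{Lower bound}
By \eqref{eq:profile} and \eqref{eq:Sd}, for $0<a_0<a_1<1$,
\[
\frac{\cE(a_1)-\cE(a_0)}{\d^{2k+2}}\longrightarrow\int_{a_0}^{a_1}\Big(\sqrt{2/\pi}\,\g\,a^{2k+1}-\sqrt\vartheta\,j(a)\Big)da ,
\]
uniformly over the subsequences in $N$. The integrand is positive on some interval as soon as
\[
\vartheta<\sup_a\frac{2\g^2a^{4k+2}}{\pi j(a)^2}=\g^2\sup_{a^2<z\le1}\frac{a^{4k}(z-a^2)}{\arcsin z}=\vartheta_* .
\]
For such $\vartheta$ and all small $\d$, Lemma~\ref{l:well} shows that the network retrieves at load $\vartheta\,\d^{4k+4}$. This completes the proof of Theorem~\ref{th:3}.

\section{Conclusions and outlooks}

Whether a light-tailed pattern law can be retrieved at high load is decided by one explicit function, $A(a)=\E|a\xi+\sqrt{1-a^2}\,g|$. RSB cannot create a retrieval phase where the zero temperature RS equations predict none, because it only mixes Gaussian noises of different variances. It does change the capacity, by about $8\%$ at the Gaussian end of the family of \cite{BGST}.

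Several questions remain. We have not treated the soft visible units and the non-Gaussian hidden units of \cite{BGST}, nor states in which several patterns are condensed. When $S$ is not monotone we do not know whether $\a_c\ge\aRS$. Theorem~\ref{th:2} falls short of showing that the Boolean law is exactly the maximiser of $\a_c$. Finally, our notion of retrieval concerns free energy barriers, and does not describe the basin of attraction of a pattern.

\appendix

\section{Derivation of equations \eqref{eq:c1}--\eqref{eq:c3}}\label{app:cav}

For replicas $(\s^l,y^l)$ let $q_{ll'}=\s^l\cdot\s^{l'}/N$, $r_{ll'}=y^l\cdot y^{l'}$ and $R_{ll'}=(q_{ll'}+r_{ll'})/2$.

\subsection*{Perturbation}
We add to the exponent the multi-species perturbation of \cite{P15}. It is an independent centred Gaussian process with covariance
\[
N^{2/3}\sum_jc_jx_j^2\,(w_jq+w_j'r)^{k_j}.
\]
Here $(w_j,w_j',k_j)$ runs over all non-negative rational weights with $w_j+w_j'\le1$ and all positive integers, and $x_j\in[1,2]$. The $c_j>0$ decay so fast that the series is analytic near $[-1,1]^2$.

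The \emph{cavity system} is obtained by deleting the last spin everywhere, while keeping the normalisation $1/N$ in $m$ and $q$. Both perturbed systems have limiting pressure $\Pi$. Their log-partition functions have variance $O(N)$, by the Efron--Stein and Gaussian Poincar\'e inequalities. Since $\partial_h\Pi$ exists, $m$ concentrates at $\bar m$ in both.

The variance bound also allows us to choose the $x_j=x_j(N)$ so that the cavity system satisfies the multi-species Ghirlanda--Guerra identities in the limit. This argument uses only that the self-overlaps are constant; see \cite{P15}, and \cite{BS} for spherical spins. Along a further subsequence the overlap array of the cavity system converges in law. We write $\mathbf E$ for expectation under the limit. By \cite[Chapter 2]{P13} and the synchronisation theorem of \cite{P15}, it has the following properties.
\begin{itemize}
\item[(i)] The array $R$ is ultrametric. For $l\ne l'$, $q_{ll'}$ and $r_{ll'}$ are non-negative, non-decreasing Lipschitz functions of $R_{ll'}$.
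\item[(ii)] For bounded measurable $\phi,\psi$,
\[
\mathbf E[\phi(R_{12})\psi(R_{13})]=\tfrac12\,\mathbf E\phi(R_{12})\,\mathbf E\psi(R_{12})+\tfrac12\,\mathbf E[\phi(R_{12})\psi(R_{12})].
\]
\item[(iii)] If $R$ is rounded down to a finite set of values, the resulting array is generated by a Ruelle cascade.
\end{itemize}
Let $R_0$ be the minimum of the support of $R_{12}$, and let $q_0,r_0$ be the corresponding values of the two overlaps. Writing $q=q_{12}$ and $r=r_{12}$, set
\[
D=b\,\mathbf E[q(1-r)]\ge0,\qquad\chi_r=1-\mathbf Er .
\]
By convexity in $b$ and Gaussian integration by parts,
\begin{equation}\label{eq:db}
\partial_b\Pi=b\,(1-\mathbf E[qr])=b\,(1-\mathbf Eq)+D .
\end{equation}

\subsection*{The hidden layer}
Fix $y^2$. The vector field $V=y^2-r_{12}y^1$ is tangent to the sphere at $y^1$, and has divergence $-(n-1)r_{12}$. Let $\phi=\phi(R_{12})$ be smooth. Integrating by parts in $y^1$,
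\[
(n-1)\,\E\meanv{\phi\,r_{12}}=b\,\E\meanv{\phi\;\s^1\cdot GV}+O(N^{2/3}).
\]
In this identity the derivative of $\phi$ contributes $O(1)$. The derivative of the perturbation contributes $O(N^{2/3})$, by Gaussian integration by parts in its own disorder. Now integrate by parts in $G$, divide by $N$ and pass to the limit:
\begin{equation}\label{eq:SD}
\a\,\mathbf E[\phi\,r_{12}]=b^2\,\mathbf E\Big[\phi\,\big\{q_{12}(1-r_{12}^2)-2q_{13}r_{23}+2r_{12}q_{13}r_{13}\big\}\Big].
\end{equation}

First take $\phi=1$. By (ii) and exchangeability,
\[
2\mathbf E[q_{13}r_{23}]=\mathbf Eq\,\mathbf Er+\mathbf E[qr],\qquad2\mathbf E[r_{12}q_{13}r_{13}]=\mathbf Er\,\mathbf E[qr]+\mathbf E[qr^2].
\]
So \eqref{eq:SD} becomes $\a\,\mathbf Er=bD\chi_r$. Since $q\le1$, we have $D\le b\chi_r$, and therefore
\begin{equation}\label{eq:chir}
\chi_r=\frac\a{b\Lambda},\qquad D^2\le bD\chi_r\le\a .
\end{equation}

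Next take $\phi\ge0$ vanishing above $R_0+\e$, with $\mathbf E\phi=1$. Where $\phi(R_{12})>0$, ultrametricity forces $\min(R_{13},R_{23})\le R_0+\e$. By (i), on this event $(q_{13}-q_0)(r_{23}-r_0)=O(\e)$, $q_{12}=q_0+O(\e)$ and $r_{12}=r_0+O(\e)$. Then (ii) gives
\[
2\mathbf E[\phi\,q_{13}r_{23}]=r_0\mathbf Eq+q_0\mathbf Er+O(\e),\qquad2\mathbf E[\phi\,q_{13}r_{13}]=\mathbf E[qr]+q_0r_0+O(\e).
\]
Letting $\e\to0$ in \eqref{eq:SD} we find $\a r_0=b^2q_0\chi_r-bDr_0$. With \eqref{eq:chir}, this is
\begin{equation}\label{eq:root}
r_0\Lambda^2=\a q_0 .
\end{equation}

\subsection*{The visible layer}
By symmetry between the sites, in the full system
\begin{equation}\label{eq:sym}
\E\meanv m=\E\meanv{\xi_N^1\s_N},\qquad\E\meanv{\phi(R_{12})\,q_{12}}=\E\meanv{\phi(R_{12})\,\s_N^1\s_N^2},
\end{equation}
where $\xi_N^1$ is the last entry of the first pattern and $\phi$ is continuous. Replacing the perturbation by that of the cavity system changes its covariance by $O(N^{-1/3})$. By Gaussian interpolation it changes these averages by $o(1)$.

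After this replacement, the full measure is the cavity measure tilted by
\[
\exp\Big(\s_N\big[\xi_N^1(h+U'(m))+b\,G_N\cdot y\big]+O\big((\xi_N^1)^2/N\big)\Big),
\]
where $G_N$ is the last row of $G$. Since $m$ concentrates, $h+U'(m)$ may be replaced by $\l$. The field $b\,G_N\cdot y$ is Gaussian with covariance $b^2r$, and is independent of the cavity measure. Averages under such a tilt are continuous functions of the law of the overlap array \cite[Section 1.3]{P13}. So we may compute them for the cascades in (iii), with lowest level $R_0$, and then refine the rounding.

For a cascade, the part of the field common to all leaves is $X=\l\xi+b\sqrt{r_0}\,g$. The rest is integrated by the Parisi recursion, which is \eqref{eq:pde} with
\[
T=b^2(1-r_0),\qquad\zeta(s)=\mathbf P(r\le1-s/b^2),\qquad\int_0^T\zeta=b^2(1-\mathbf Er),
\]
where $r$ is now the rounded overlap. Let $f=\partial_x\Psi(T,\cdot)$. We use the standard rules for tilted cascades, see \cite[Chapters 2 and 4]{P13} or \cite[Chapter 14]{Tal}. Conditionally on $X$, they say the following.
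\begin{itemize}
\item The law of the overlap is not changed by the tilt.
\item The mean of $\meanv{\s_N}$ is $f(X)$, and that of $1-\meanv{\s_N}^2$ is $f'(X)$.
\item Given the level at which two replicas branch, the mean of $\s_N^1\s_N^2$ is the second moment, at that level, of a martingale started at $f(X)$. It is therefore at least $f(X)^2$.
\end{itemize}

The second rule gives $0\le f'\le1$ and, after one more derivative, $|f''|\le2$. So, as the rounding is refined, $f$ and $f'$ converge locally uniformly along a subsequence. We keep the notation $f$ for the limit. By Lemma~\ref{l:pde}, Fatou's lemma and \eqref{eq:chir}, it satisfies \eqref{eq:c3}. The mixing measures converge on $[0,\infty]$ along a further subsequence. The limit has no atom at $0$ because $f$ is continuous, and none at $\infty$ because $f\ge f_0$ on $[0,\infty)$. Hence $f\in\cC$.

From \eqref{eq:sym} we now obtain
\[
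\bar m=\E[\xi f(X)],\qquad1-\mathbf Eq=\E f'(X),\qquad\mathbf E[\phi\,q]\ge\mathbf E\phi\cdot\E f(X)^2\quad\text{for }\phi\ge0 .
\]
The first two relations and \eqref{eq:db} give \eqref{eq:c1}. The third, with $\phi$ concentrated near $R_0$, gives $q_0\ge\E f(X)^2$. With \eqref{eq:root} this is \eqref{eq:c2}.\qed

\section{Gaussian replacement of the uncondensed patterns}\label{app:univ}

We prove Lemma~\ref{l:univ}. Condition on the first pattern, and let $\varpi$ be the measure $e^{\b Nm^2/2}\mathbf 1\{m\in I_N\}$ on the cube. If $\varpi=0$ there is nothing to prove. All estimates below are uniform in $\varpi\ne0$. Put $F_N=N^{-1}\E_G\ln Z^G(I_N)$. By the Gaussian Poincar\'e inequality, $N^{-1}\ln Z^G(I_N)-F_N\to0$ in probability.

Fix even functions $\psi_0,\psi_1,\psi_2$ with bounded third derivatives, non-decreasing on $[0,\infty)$ and constant on $[2,\infty)$. We require that
\begin{itemize}
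\item $\psi_0(x)\le x^2/2$, with equality for $|x|\le1$;
\item $\psi_1=0$ on $[0,1/4]$ and $\psi_1=1$ on $[1/2,\infty)$;
\item $\psi_2(x)=|x|^3$ for $|x|\le1$.
\end{itemize}
For $\kappa'\in\{0,\kappa\}$, with $\kappa\le1$, and for $|s|\le1/\eta$, set
\[
w(x)=\b\eta^2\psi_0(x/\eta)+\kappa'\eta^2\psi_1(x/\eta)+s\,\eta^3\psi_2(x/\eta).
\]
Then $|w'(x)|\le C\min(|x|,\eta)$, $|w''|\le C$ and $|w'''|\le C/\eta$. Here and below $C$ does not depend on $\eta,\kappa,s$.

Let $Y$ be the $N\times n$ matrix of the uncondensed patterns, and define
\[
\mathbf m=\frac1N\big(\sqrt t\,Y+\sqrt{1-t}\,G\big)^{\mathsf T}\s,\qquad
Z_{\kappa'}(t,s)=\int\exp\Big(N\sum_\mu w(\mathbf m_\mu)\Big)d\varpi,\qquad\omega_\mu=\min(|\mathbf m_\mu|,\eta).
\]

\subsection*{Interpolation}
As a function of the entry $(i,\mu)$ of the interpolated matrix, $\ln Z_{\kappa'}$ has third derivative at most
\[
C\big(\meanv{\omega_\mu^3}+N^{-1}\meanv{\omega_\mu}+\eta^{-1}N^{-2}\big)\le C\meanv{\omega_\mu^3}+C_\eta N^{-3/2}
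\]
in absolute value. Changing this entry by $z$ multiplies the Gibbs probabilities by at most $e^{C\eta|z|}$, and changes $\omega_\mu$ by at most $|z|/N$. We can thus compare $\meanv{\omega_\mu^3}$, at any value of the entry, with its value when the entry is zero. The latter is independent of $Y_{i\mu}$ and $G_{i\mu}$. For small $\eta$ the factors $e^{C\eta|z|}$ have bounded moments, by \eqref{eq:P}.

For a centred variable $\xi$ of unit variance, Taylor's formula gives
\[
|\E\,\xi\phi(\xi)-\E\phi'(\xi)|\le\E\Big[(|\xi|+|\xi|^3)\sup_{|z|\le|\xi|}|\phi''(z)|\Big].
\]
Apply this to each $Y_{i\mu}$, and Gaussian integration by parts to each $G_{i\mu}$. The second order terms cancel, and we obtain
\[
|\partial_t\E\ln Z_{\kappa'}|\le LN\sum_\mu\E\meanv{\omega_\mu^3}+C_\eta\sqrt N,
\]
with $L$ independent of $\eta$ and $\kappa$. On the other hand $\partial_s\E\ln Z_{\kappa'}\ge N\sum_\mu\E\meanv{\omega_\mu^3}$. For $\eta\le1/L$ we may follow the paths $s=\pm L(1-t)$, and they give
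\begin{equation}\label{eq:sand}
\E\ln Z_{\kappa'}(0,-L)-C_\eta\sqrt N\le\E\ln Z_{\kappa'}(1,0)\le\E\ln Z_{\kappa'}(0,L)+C_\eta\sqrt N .
\end{equation}

\subsection*{The Gaussian end}
At $t=0$ write $w(x)=\b x^2/2+d(x)$. Then
\[
\E\ln Z_{\kappa'}(0,\pm L)=NF_N+\E\ln\big\langle e^{N\sum_\mu d(\mathbf m_\mu)}\big\rangle,
\]
where the bracket refers to the model with $w(x)=\b x^2/2$. Under $\E\meanv\cdot$ the vector $\mathbf m$ is rotation invariant, also conditionally on $\|G\|$, and $|\mathbf m|\le\|G\|/\sqrt N$.

Since $d(x)\ge-C_\eta|x|^3$, Jensen's inequality bounds the last term from below by $-C_\eta\sqrt N$. For the upper bound we use
\[
d(x)\le d_+(x):=\kappa\eta^2\psi_1(x/\eta)+L\eta^3\psi_2(x/\eta)\le C(\kappa+L\eta)\,x^2 .
\]
The function $d_+$ is bounded, non-decreasing in $|x|$, and $O(|x|^3)$ at the origin. The event $\|G\|>C_1\sqrt N$ has exponentially small probability for a suitable $C_1$, and can be discarded.

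On its complement, represent the direction of $\mathbf m$ as $\mathbf g/|\mathbf g|$, with $\mathbf g$ a standard Gaussian vector. The event $|\mathbf g|\ge\sqrt n/2$ is independent of this direction and has probability at least $1/2$. Hence the conditional mean of $\meanv{e^{N\sum_\mu d_+(\mathbf m_\mu)}}$ is at most
\[
2\Big(\E\exp\big(Nd_+(2C_1g/\sqrt n)\big)\Big)^n .
\]
Choose $\kappa$ and $\eta_0$ so small that the exponent is at most $g^2/4$. It tends to zero pointwise, so by dominated convergence the expression is $e^{o(N)}$. By Jensen's inequality and \eqref{eq:sand},
\begin{equation}\label{eq:same}
N^{-1}\E\ln Z_{\kappa'}(1,0)=F_N+o(1)\qquad\text{for both }\kappa'=0\text{ and }\kappa'=\kappa .
\end{equation}

\subsection*{Conclusion}
By the comparison of Gibbs probabilities used above, resampling $Y_{i\mu}$ changes $\ln Z_{\kappa'}(1,0)$ by a quantity whose second moment is at most $C\,\E\meanv{\omega_\mu}+C/N$. Moreover $\sum_\mu\omega_\mu\le\sqrt{n/N}\,\|Y\|$, and $\E\|Y\|\le C\sqrt N$ by \cite{Lat}. The Efron--Stein inequality then gives a variance $O(N^{3/2})$. So \eqref{eq:same} also holds in probability, without the expectation.

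The configurations with $\max_\mu|\mathbf m_\mu|\ge\eta/2$ contribute at most $e^{-\kappa\eta^2N}Z_\kappa(1,0)$ to $Z_0(1,0)$. Their contribution is therefore at most $\exp N(F_N-\kappa\eta^2+o(1))$, and the remaining configurations contribute $\exp N(F_N+o(1))$. On the set $\max_\mu|\mathbf m_\mu|\le\eta$, the weights in $Z_0(1,0)$ are those of the Hopfield network. Both assertions of the lemma follow.\qed

\end{document}
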